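\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cc{\boldsymbol{c}}
\def\ww{\boldsymbol{w}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\WW{\boldsymbol{W}}
\def\Mu{\boldsymbol{\mu}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bzero{\boldsymbol{0}}
\def\ds{\,\mathrm{d}}

\begin{document}

\title{\Large\textbf{A Short Proof of the Independence Criterion for Truncated Multivariate Elliptical Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncated elliptical distributions model data that are observed only above given thresholds. Levine, Richards, and Su proved, under three regularity conditions on the generator, that two complementary sub-vectors of such a distribution are independent exactly when the distribution is truncated normal with a block-diagonal scale matrix. We give a short proof that needs only the first of their conditions. It rests on one identity between two partial derivatives of the log-density: a subtraction shows that both derivatives are affine, and divisibility of polynomials then identifies the generator. We also show that, when the subtraction is replaced by an average, the argument applies to every measurable generator, which settles a problem posed by those authors.

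\smallskip
\noindent
{\em Running head}: Independence under truncation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Truncated multivariate distributions describe observations that are recorded only when each coordinate clears a threshold, and they have a long history in econometrics \cite{Amemiya,Horrace}. Since truncation alters covariances, it is natural to ask how independence can be read from their parameters.

To fix notation, let $\Mu,\cc\in\R^p$, let $\bSigma$ be a positive definite matrix of order $p$, and put
$$
Q(\ww)=(\ww-\Mu)^\top\bSigma^{-1}(\ww-\Mu).
$$
Inequalities between vectors are understood coordinate by coordinate. The \textit{truncated elliptical distribution} $E_p(\Mu,\bSigma,g,\cc)$, with \textit{generator} $g:[0,\infty)\to[0,\infty)$, has the density
\begin{equation}
\label{density}
f(\ww)=g\big(Q(\ww)\big),\qquad \ww\ge\cc.
\end{equation}
The choice $g(t)=Ce^{-t/2}$ gives the \textit{truncated normal distribution} $N_p(\Mu,\bSigma,\cc)$. For a random vector $\WW$ with density \eqref{density}, we use the conformable partitions
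$$
\WW=\begin{pmatrix}\WW_1\\ \WW_2\end{pmatrix},\quad
\Mu=\begin{pmatrix}\Mu_1\\ \Mu_2\end{pmatrix},\quad
\cc=\begin{pmatrix}\cc_1\\ \cc_2\end{pmatrix},\quad
\bSigma=\begin{pmatrix}\bSigma_{11}&\bSigma_{12}\\ \bSigma_{21}&\bSigma_{22}\end{pmatrix}
$$
into blocks of sizes $p_1,p_2\ge1$.

The main result of Levine, Richards, and Su \cite{LRS} is that, under three conditions on $g$, the vectors $\WW_1$ and $\WW_2$ are independent if and only if $\WW$ is truncated normal and $\bSigma_{12}=\bzero$. This is their Corollary 4.1, and their Theorem 3.1 is its normal case. Their proof forms conditional densities, differentiates under an integral sign, decomposes $Q$ by a Schur complement, and reaches a contradiction by a case analysis along a ray to infinity.

Without truncation the characterization is classical; see Maxwell \cite{Maxwell} and Kelker \cite[Lemma 5]{Kelker}. With truncation, the closest other work we know is that of Mor\'an-V\'asquez and Ferrari \cite[Theorem 3.6]{MVF}, who state it for a class of distributions that includes \eqref{density} when $\cc=\bzero$ and $\Mu>\bzero$. Their Appendix G asserts, without derivation, that the density factorizes only if $\bSigma_{12}=\bzero$ and $g(s+t)=g(s)g(t)$. That step contains the difficulty; indeed, for general $\Mu$ the density need not involve the values of $g$ near zero at all.

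In Section \ref{sec:normal} we dispose of the normal case by a standard argument. Section \ref{sec:elliptical} contains the new proof of the elliptical characterization. It starts, as the usual proof of Maxwell's theorem does, by differentiating $\log f$ and eliminating $g$. What we add is the observation that a single subtraction turns the resulting equation into a polynomial identity. No conditional density, integral, or behavior at infinity has to be analyzed, and two of the three conditions on $g$ are not used. In Section \ref{sec:arbitrary}, which is not needed for the results of \cite{LRS}, we remove the remaining condition.

\section{The multivariate normal case}
\label{sec:normal}

From now on we write $\ww=(\xx,\yy)\in\R^{p_1}\times\R^{p_2}$, $\partial_i=\partial/\partial w_i$, and $\bSigma^{-1}=(k_{ij})$. We work on $D=D_1\times D_2$, where
$$
D_1=\{\xx:\xx>\cc_1,\ \xx\ne\Mu_1\},\qquad D_2=\{\yy:\yy>\cc_2,\ \yy\ne\Mu_2\}.
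$$
This open set differs from the orthant $\{\ww\ge\cc\}$ by a null set, and $Q>0$ on it.

Suppose that $f$ is positive and continuous on $D$ and that $\WW_1$ and $\WW_2$ are independent. Then $f(\xx,\yy)f(\xx',\yy')=f(\xx,\yy')f(\xx',\yy)$ almost everywhere on $D\times D$, hence everywhere on it by continuity. Fixing $(\xx',\yy')$, we obtain functions $u$ and $v$ such that
\begin{equation}
\label{additive}
\log f(\xx,\yy)=u(\xx)+v(\yy),\qquad (\xx,\yy)\in D.
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{LRS}}]
\label{thm:normal}
Let $\WW\sim N_p(\Mu,\bSigma,\cc)$. Independence of $\WW_1$ and $\WW_2$ is equivalent to $\bSigma_{12}=\bzero$, and in that case $\WW_m\sim N_{p_m}(\Mu_m,\bSigma_{mm},\cc_m)$ for $m=1,2$.
\end{theorem}

The statement goes back to Horrace \cite{Horrace}. The following argument is the one familiar from Gaussian graphical models (cf.\ \cite[Proposition 5.2]{Lauritzen}), and we claim no novelty for it.

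\begin{proof}
Under independence, \eqref{additive} gives $k_{ij}=-\partial_i\partial_j\log f=0$ for $i\le p_1<j$. Thus $\bSigma^{-1}$ is block-diagonal, and so is $\bSigma$. Conversely, if $\bSigma_{12}=\bzero$ then $f$ is the product of the two stated densities.
\end{proof}

\section{The elliptical case}
\label{sec:elliptical}

In this section we assume only the following:
\begin{itemize}
\item[(R1)] The generator $g$ is positive and continuously differentiable on $(0,\infty)$.
\end{itemize}
In \cite{LRS} it is also assumed that $g'\ne0$ on a dense set (R2), and that the derivative of $\log g(t^2)$ has no finite non-zero limit at infinity (R3).

\begin{theorem}
\label{thm:elliptical}
Let $\WW\sim E_p(\Mu,\bSigma,g,\cc)$, where $g$ satisfies {\rm(R1)}. Then $\WW_1$ and $\WW_2$ are independent if and only if $\bSigma_{12}=\bzero$ and $\WW\sim N_p(\Mu,\lambda^{-1}\bSigma,\cc)$ for some $\lambda>0$.
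\end{theorem}

The scalar $\lambda$ appears because a rescaling of $\bSigma$ can be absorbed into $g$.

\begin{proof}
Sufficiency follows from Theorem \ref{thm:normal}. For necessity, let $h=\log g$ and
$$
(z_1,\ldots,z_p)^\top=\bSigma^{-1}(\ww-\Mu).
$$
The $z_i$ form a system of affine coordinates on $\R^p$, with $\partial_iQ=2z_i$ and $\partial_jz_i=k_{ij}$. By \eqref{additive}, the functions
\begin{equation}
\label{scores}
a=\partial_1\log f=2h'(Q)\,z_1,\qquad b=\partial_p\log f=2h'(Q)\,z_p
\end{equation}
depend only on $\xx$ and only on $\yy$, respectively. Eliminating $h'(Q)$ gives
\begin{equation}
\label{key}
a(\xx)\,z_p(\xx,\yy)=b(\yy)\,z_1(\xx,\yy),\qquad(\xx,\yy)\in D.
\end{equation}

Fix $\yy,\yy'\in D_2$ with $\yy'-\yy=(0,\ldots,0,1)^\top$, and subtract \eqref{key} at $\yy$ from \eqref{key} at $\yy'$:
$$
k_{pp}\,a(\xx)=b(\yy')\,z_1(\xx,\yy')-b(\yy)\,z_1(\xx,\yy),\qquad \xx\in D_1.
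$$
Since $k_{pp}>0$, the function $a$ is affine, and by symmetry so is $b$. As $D$ is open, \eqref{key} is therefore an identity $az_p=bz_1$ between polynomials in $z_1,\ldots,z_p$. Hence $z_1$ divides $a$, and since $a$ has degree at most one, $a=-\lambda z_1$ for a constant $\lambda$.

By \eqref{scores}, $h'(Q)=-\lambda/2$ on $D\cap\{z_1\ne0\}$. This set is dense in the orthant, which $Q$ maps onto an interval $[t_0,\infty)$, so $h'=-\lambda/2$ on $(t_0,\infty)$ by continuity. Thus $f=Ce^{-\lambda Q/2}$ almost everywhere on the orthant, and $\lambda>0$ because $f$ is integrable. So $\WW\sim N_p(\Mu,\lambda^{-1}\bSigma,\cc)$, and Theorem \ref{thm:normal} gives $\bSigma_{12}=\bzero$.
\end{proof}

\begin{remark}
Theorem \ref{thm:elliptical} contains \cite[Corollary 4.1]{LRS} for all $\Mu$, $\cc$, $p_1$, and $p_2$. It also covers the Kotz generator $g(t)=Ce^{-\sqrt t}$, which violates (R3).
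\end{remark}

\section{The case of an arbitrary generator}
\label{sec:arbitrary}

It is asked in \cite[Section 6]{LRS} whether the conditions on $g$ can be weakened, and whether the criterion $\bSigma_{12}=\bzero$ characterizes independence for some non-normal truncated elliptical distribution. Without truncation one can gain smoothness by adding independent normal noise (see, e.g., \cite[Section 2.1]{Bonnin}), but this does not preserve the form \eqref{density}. Instead, we carry out the proof of Theorem \ref{thm:elliptical} with weak derivatives. The generator may now vanish or be discontinuous, and the orthant may be replaced by any product of connected open sets.

\begin{theorem}
\label{thm:arbitrary}
Let $B=B_1\times B_2$, where $B_m\subseteq\R^{p_m}$ is open and connected for $m=1,2$. Let $g\ge0$ be a Borel function, and let $\WW$ have density $f=g(Q)$ on $B$ and $0$ elsewhere. Then $\WW_1$ and $\WW_2$ are independent if and only if there are $C>0$ and $\lambda\in\R$ such that
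$$
f=Ce^{-\lambda Q/2}\ \text{ almost everywhere on }B,\qquad\text{and}\qquad\lambda\bSigma_{12}=\bzero.
$$
If $B$ has infinite volume, then necessarily $\lambda>0$.
\end{theorem}

Equation \eqref{stein} below is an identity of the kind introduced by Stein \cite{Stein}. A related device, integrating a cross-product identity against weights in order to solve for $\nabla\log f$, was used by Desvillettes \cite{Desvillettes} for the Landau equation.

\begin{proof}
The stated conditions make $f$ factorize, and the last assertion follows from integrability. Assume, then, that $\WW_1$ and $\WW_2$ are independent, with densities $f_1$ and $f_2$. Define $z_1,\ldots,z_p$ as before, and let $i\le p_1<j$.

We first show that, for each $\varphi\in C_c^\infty(B)$,
\begin{equation}
\label{weak}
\int_B g(Q)\,(z_j\,\partial_i\varphi-z_i\,\partial_j\varphi)\ds\ww=0.
\end{equation}
With any smooth function in place of $g$ this follows by integration by parts, because $z_j\partial_iQ=z_i\partial_jQ$ and $\partial_iz_j=\partial_jz_i$. Hence the image under $Q$ of the compactly supported signed measure $(z_j\partial_i\varphi-z_i\partial_j\varphi)\ds\ww$ is zero. So \eqref{weak} holds with the bounded Borel function $\min(g,n)$ in place of $g$, and then for $g$ by dominated convergence. In the sense of distributions, \eqref{weak} says that
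\begin{equation}
\label{weakkey}
z_j\,\partial_if=z_i\,\partial_jf\quad\text{on }B.
\end{equation}

Next we replace the subtraction by an average. Since $k_{jj}>0$, the level sets of the affine function $z_j(\bzero,\cdot)$ are null, so $f_2$ and $z_j(\bzero,\cdot)f_2$ define linearly independent functionals on $C_c^\infty(B_2)$. We may therefore choose $\beta\in C_c^\infty(B_2)$ with
$$
\E[\beta(\WW_2)]=0,\qquad \E[z_j(\bzero,\WW_2)\,\beta(\WW_2)]=1.
$$
Because $z_j(\xx,\yy)-z_j(\bzero,\yy)$ does not depend on $\yy$, we have $\E[z_j(\xx,\WW_2)\beta(\WW_2)]=1$ for every $\xx$. Take $\varphi=\alpha(\xx)\beta(\yy)$ in \eqref{weak}, with $\alpha\in C_c^\infty(B_1)$, and integrate first over $\yy$. Since $f=f_1f_2$ almost everywhere, the result is
\begin{equation}
\label{stein}
\E[\partial_i\alpha(\WW_1)]=\E[a_i(\WW_1)\,\alpha(\WW_1)],
\end{equation}
where $a_i(\xx)=\E[z_i(\xx,\WW_2)\,\partial_j\beta(\WW_2)]$ is affine. Thus $\partial_if_1=-a_if_1$ in the sense of distributions on $B_1$, and so $\partial_if=-a_if$ on $B$. The two blocks may be interchanged. We can therefore fix, for each $r=1,\ldots,p$, an affine function $a_r$, depending only on the block that contains $w_r$, such that $\partial_rf=-a_rf$ on $B$.

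Now \eqref{weakkey} shows that the polynomial $a_iz_j-a_jz_i$ vanishes almost everywhere on $\{f>0\}$. That set has positive measure, so $a_iz_j=a_jz_i$ identically, for all $i\le p_1<j$. By divisibility, $a_r=\lambda_rz_r$ for constants $\lambda_r$, and $\lambda_i=\lambda_j$ whenever $i\le p_1<j$. Hence the $\lambda_r$ have a common value $\lambda$.

It follows that $fe^{\lambda Q/2}$ has zero distributional gradient on the connected open set $B$, so it is almost everywhere equal to a constant $C$, which is positive because $f$ is a density. Finally, for $i\le p_1<j$ we have $\lambda k_{ij}=\partial_ja_i=0$. So either $\lambda=0$ or $\bSigma$ is block-diagonal.
\end{proof}

\begin{remark}
Taking $B=\{\ww>\cc\}$ shows that Theorem \ref{thm:elliptical} holds without (R1). Other choices of $B$ cover two-sided truncation and the case in which some coordinates are untruncated. When $B$ is bounded, every real $\lambda$ can occur; the value $\lambda=0$ gives the uniform distribution, whose sub-vectors are independent whatever $\bSigma$ may be.
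\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The characterization of Levine, Richards, and Su follows from the identity \eqref{key} by one subtraction and one division of polynomials. The weak form of the same argument shows that no regularity of the generator is required. In particular, no non-normal distribution of the form \eqref{density} has independent complementary sub-vectors, which answers the first problem in \cite[Section 6]{LRS}. The second problem posed there, that of characterizing uncorrelated sub-vectors, is not addressed by this method, which depends on the factorization of the density.

\end{document}
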